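# Minimax rate, up to logarithms, for the predictive transition density of the second-order diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract:** A second-order diffusion is the time integral of a hidden diffusion in $\mathbb R^d$. From $n$ of its increments over intervals of length $\Delta$, we estimate the conditional density of the next increment given all earlier ones. The hidden diffusion is assumed stationary, with linear mean reversion and a bounded, uniformly elliptic diffusion matrix. Its coefficients have Hölder smoothness $s\ge0$, where $s=0$ means that no modulus of continuity is imposed. For $1/n\le\Delta\le1$, we prove that the minimax Kullback–Leibler risk equals
$$\min\big\{(n\Delta^{d/2})^{-1},\ n^{-2s/(2s+d)},\ \Delta^{s/(s+1)}\big\}$$
up to powers of $\log n$. One estimator attains this rate without knowing $s$. At a fixed sampling interval the rate is therefore nearly parametric in every dimension, even for $s=0$. Over that same class, the transition density of the hidden diffusion cannot be estimated uniformly consistently, even from direct observations.

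**Keywords:** second-order diffusion process; transition density; minimax rate; metric entropy; density forecasting

**Mathematics Subject Classification:** 62G07, 62G20, 62M20, 60J60

## 1. Introduction

Consider the second-order diffusion process
$$\begin{cases}dY_t=X_t\,dt,\\ dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\end{cases}\tag{1.1}$$
where $B$ is a standard Brownian motion in $\mathbb R^d$ and $\vartheta=(\mu,\sigma)$ is unknown. Only $Y$ is recorded, at multiples of $\Delta$. The data are thus the local averages
$$Z_i=\frac{Y_{i\Delta}-Y_{(i-1)\Delta}}{\Delta}=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}X_t\,dt,\qquad i=1,\dots,n.$$

Parametric inference for (1.1) is developed in [1–3]. Nonparametric estimation of $\mu$ and $\sigma$ as $\Delta\to0$ is studied by Nicolau [4], Comte et al. [5] and Ji and Zhu [6]. Forecasting and pricing call for a transition density. Li et al. [7] proposed a double kernel estimator built from the pairs $(Z_i,Z_{i+1})$. Li and Wang [8], our starting point, studied its strong consistency for $d=1$ and twice differentiable coefficients. They obtained a mean square error of order $n^{-2/3}$, and noted that this is slower than the order $n^{-4/5}$ for a univariate density.

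This leaves open how accurately the transitions can be learned by any method, and how the answer depends on $\Delta$. Two features of the model shape the question. First, $(Z_i)$ is not Markov, even when $X$ is an Ornstein–Uhlenbeck process. The density governing its next transition is the conditional density given the whole past, which we call the *predictive transition density*. Second, this density has width of order $\sqrt\Delta$, so it cannot be treated as fixed when $\Delta\to0$. We therefore use the Kullback–Leibler loss, which is invariant under rescaling. We use no result of [7, 8].

For directly observed Markov chains with an $s$-smooth transition density, the squared-error rate is $n^{-2s/(2s+2d)}$; see [9, 10]. Löffler and Picard [10] improved it to $n^{-2s/(2s+d)}$, up to logarithms, for a class containing smooth reversible periodic diffusions at fixed $\Delta$. Han et al. [11] obtained the prediction risk $(\log n)/n$ for hidden Markov models with finitely many states and symbols. Prediction in certain discrete-time continuous-state systems is considered in [12].

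We determine the minimax rate for (1.1) up to logarithms, under the ellipticity and mean reversion conditions of Section 2. The result covers all dimensions, all $s\ge0$ and all $\Delta\in[1/n,1]$, and does not require reversibility. To our knowledge, it is the first minimax result for this problem.

The proof rests on two estimates. Lemma 4.4 shows that the possible laws of the sample have entropy at most $\Delta^{-d/2}$ times a power of $\log n$, however rough the coefficients are. Lemma 4.5 compares the laws of two samples with different diffusion matrices, only one of which is regular.

Several ideas come from elsewhere. The passage from mixtures to prediction follows [11, 13], and the use of logarithmic entropy recalls the theory of Gaussian mixtures [14]. Iterating a small gain of regularity to obtain low rank is the mechanism of Bebendorf and Hackbusch [15] and Koch et al. [16]. The exponent $2/3$ in Lemma 4.2 is familiar from enhanced dissipation [17]. Lemma 4.5 uses coupling by change of measure, as developed for kinetic equations in [18]; see [19] for related entropy estimates under regularity conditions.

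Section 2 lists the assumptions and Section 3 states the results. Section 4 contains the lemmas and proofs, and Section 5 concludes.

## 2. Assumptions

Fix $d\ge1$, $s\ge0$ and $\Lambda\ge4$.

**Assumption 1.** *The functions $\mu,\sigma$ are Borel, $\sigma$ is symmetric and positive definite, and $\Lambda^{-1}\mathrm{Id}\le\sigma^2\le\Lambda\,\mathrm{Id}$. If $d\ge3$, then $\sigma$ is continuous.*

**Assumption 2.** *For all $x$, $|\mu(x)|\le\Lambda(1+|x|)$ and $x\cdot\mu(x)\le\Lambda-|x|^2/\Lambda$.*

**Assumption 3.** *If $s>0$, every entry of $\mu$ and $\sigma$ has $C^s$ norm at most $\Lambda(1+|x|)$ on the ball $\mathbb B(x,1)$, for all $x$. If $s=0$, nothing is required.*

With $k=\lceil s\rceil-1$, the $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. Let $\Theta_s$ be the set of pairs $\vartheta$ satisfying Assumptions 1–3.

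**Assumption 4.** *The process $(X_t)_{t\in\mathbb R}$ is stationary, $n\ge2$, and $1/n\le\Delta\le1$.*

Throughout, $c$ and $C$ are positive constants depending only on $d,s,\Lambda$.

**Remark 2.1.** Continuity for $d\ge3$ serves only to make the martingale problem well posed [20]. No modulus of continuity enters any constant.

**Remark 2.2.** Put $\beta=1/(2\Lambda^2)$ and $V(x)=e^{\beta|x|^2}$. The generator $\mathcal L$ of $X$ satisfies $\mathcal LV\le(C-\beta|x|^2/\Lambda)V\le C-V$. Hence the elliptic diffusion $X$ has a unique invariant law $\pi=\pi_\vartheta$, and
$$\pi(V)\le C,\qquad E_xV(X_t)\le CV(x),\qquad P_x\Big(\sup_{u\le t}|X_u|\ge R\Big)\le(V(x)+Ct)e^{-\beta R^2}.\tag{2.1}$$

## 3. Main results

Write $Z_1^n=(Z_1,\dots,Z_n)$, and let $\mathcal F_n$ be generated by all $Z_i$ with $-\infty<i\le n$. Let $p_\vartheta(\cdot\mid\mathcal F_n)$ be the conditional density of $Z_{n+1}$, which exists by (4.7) below. An estimator $\hat p$ is a probability density depending measurably on $Z_1^n$. Define
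$$R_\vartheta(\hat p)=E_\vartheta\,\mathrm{KL}\big(p_\vartheta(\cdot\mid\mathcal F_n)\,\|\,\hat p\big),\qquad \mathcal R(n,\Delta)=\inf_{\hat p}\sup_{\vartheta\in\Theta_s}R_\vartheta(\hat p),$$
$$r(n,\Delta)=\min\Big\{\frac1{n\Delta^{d/2}},\ n^{-\frac{2s}{2s+d}},\ \Delta^{\frac s{s+1}}\Big\}.$$

**Theorem 3.1.** *There is an estimator $\hat p_n$, constructed from $d$, $\Delta$ and $Z_1^n$ alone, such that under Assumptions 1–4, for every $s\ge0$ and $\Lambda\ge4$,*
$$\sup_{\vartheta\in\Theta_s}R_\vartheta(\hat p_n)\le C\,r(n,\Delta)(\log n)^{6d+3}.$$

**Theorem 3.2.** *Under Assumptions 1–4,*
$$\mathcal R(n,\Delta)\ge c\max\big\{n^{-1},\ r(n,\Delta)(\log n)^{-2d-4}\big\}.$$

**Remark 3.1.** There are three regimes.

| Sampling interval | Rate, up to logarithms | What must be learned |
|---|---|---|
| $\Delta\ge n^{-2/(2s+d)}$ | $(n\Delta^{d/2})^{-1}$ | polylogarithmically many numbers per cube of side $\sqrt\Delta$ |
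| $n^{-(2s+2)/(2s+d)}\le\Delta<n^{-2/(2s+d)}$ | $n^{-2s/(2s+d)}$ | $s$-smooth functions of $d$ variables |
| $\Delta<n^{-(2s+2)/(2s+d)}$ | $\Delta^{s/(s+1)}$ | the coefficients near the path only |

Under Assumption 4 the last regime occurs only for $d\ge3$. In the first regime, smoothness improves the risk by at most a logarithmic factor.

**Remark 3.2.** For $d=1$ and $s=2$, the dimension and smoothness of [8], the rate is $\min\{(n\sqrt\Delta)^{-1},n^{-4/5}\}$. Our loss and target differ from those of [8]. In the present formulation, and up to logarithms, the rate is never slower than the univariate $n^{-4/5}$, and it is faster when $\Delta\gg n^{-2/5}$.

At fixed $\Delta$ we also obtain strong consistency in the Cesàro sense, at a nearly parametric rate.

**Corollary 3.1.** *Fix $\Delta\in(0,1]$, an integer $n_0\ge\max(2,1/\Delta)$ and $\vartheta\in\Theta_0$. For the stationary process,*
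$$\frac1n\sum_{j=n_0}^n\mathrm{KL}\big(p_\vartheta(\cdot\mid\mathcal F_j)\,\|\,\hat p_j\big)=o_{a.s.}\Big(\frac{(\log n)^{6d+5}}n\Big).$$

The last result shows that the fast rate is due to integration. Let $p^X_\vartheta(\cdot\mid x)$ be the density of $X_\Delta$ given $X_0=x$.

**Theorem 3.3.** *Under Assumption 4, every conditional density estimator $\hat p(\cdot\mid\cdot)$ based on $Z_1^n$, or on $(X_\Delta,\dots,X_{n\Delta})$, satisfies*
$$\sup_{\vartheta\in\Theta_0}E_\vartheta\,\mathrm{KL}\big(p^X_\vartheta(\cdot\mid X_{n\Delta})\,\|\,\hat p(\cdot\mid X_{n\Delta})\big)\ge c.$$

## 4. Lemmas and proofs

### 4.1. Lemmas

The symbol $\|\cdot\|$ denotes the sup norm of a function and the total variation norm of a measure. For a kernel, it is the supremum of the latter over starting points. Matrices carry the Frobenius norm $|\cdot|$, and $\gamma=N(0,\mathrm{Id})$ on $\mathbb R^d$. Define the contraction semigroups
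$$T^t_\theta f(x)=E_x\Big[\exp\Big(\mathrm i\theta\cdot\int_0^tX_u\,du\Big)f(X_t)\Big],\qquad\theta\in\mathbb R^d.$$

**Lemma 4.1.** *Suppose that Assumption 1 holds and $|\mu|\le2\Lambda$.*

*(i) [21] There is $\alpha_0=\alpha_0(d,\Lambda)>0$ such that, for $0<t\le1$ and bounded Borel $f$,*
$$|T_0^tf(x)-T_0^tf(y)|\le C\big(|x-y|/\sqrt t\big)^{\alpha_0}\|f\|.$$

*(ii) [22, Theorem I.8.5] Let $\eta>0$, and let $\varphi$ be $6\pi$-Lipschitz with $\varphi(0)=0$. Then $P_x(\sup_{t\le1}|X_t-x-\varphi(t)|<\eta)\ge p_0(d,\Lambda,\eta)>0$.*

Part (i) is the Krylov–Safonov estimate. It passes from smooth coefficients to ours by mollification, since Krylov's estimate [23] and well-posedness give weak convergence of the laws.

**Lemma 4.2.** *Suppose that Assumption 1 holds, $L\ge1$ and $|\mu|\le2\Lambda\sqrt L$. There is $\eta=\eta(d,\Lambda)\in(0,1/4]$ such that:*

*(i) if $|\theta|\le L^{3/2}$ and $|x-y|\le\eta L^{-1/2}$, then $|T_\theta^{1/L}f(x)-T_\theta^{1/L}f(y)|\le\|f\|/4$;*

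*(ii) if $|\theta|\ge L^{3/2}$, then $\|T^t_\theta\|\le2\exp(-ct|\theta|^{2/3})$ for all $t\ge0$.*

In the remaining lemmas, $m\ge2$ and $1/m\le\Delta\le1$. Let $\mathbb P_{\vartheta,x}$ be the law of $(X_t)_{0\le t\le m\Delta}$ started at $x$, and $P_{\vartheta,x}$ the corresponding law of $Z_1^m$. Put $\varsigma=m^{-4d-5}$ and $\phi=N(0,\varsigma^2\mathrm{Id})$ on $\mathbb R^{dm}$. We call a measurable family of laws $(\tilde P_x)$ a *substitute* for $\vartheta$ if
$$\int\|P_{\vartheta,x}-\tilde P_x\|\,\pi(dx)\le Cm^{-4}.\tag{4.1}$$

**Lemma 4.3.** *For $\vartheta\in\Theta_0$,*
$$\|P_{\vartheta,x}-P_{\vartheta,x}*\phi\|\le CV(x)m^{-4},\qquad\int\mathrm{KL}(P_{\vartheta,x}\|\gamma^{\otimes m})\,\pi(dx)\le Cm\log m.\tag{4.2}$$
*If $(\tilde P_x)$ is a substitute and $Q\ge\frac12\gamma^{\otimes m}$ is a law with a density, then*
$$\int\mathrm{KL}(P_{\vartheta,x}\|Q)\,\pi(dx)\le2\int\mathrm{KL}(\tilde P_x\|Q)\,\pi(dx)+C.\tag{4.3}$$

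**Lemma 4.4.** *There is a finite set $\mathcal N$ of laws with densities on $\mathbb R^{dm}$ such that $\log|\mathcal N|\le C\Delta^{-d/2}(\log m)^{6d+3}$ and*
$$\min_{P\in\mathcal N}\|P_{\vartheta,x}-P\|\le2V(x)m^{-4}\qquad\text{for all }\vartheta\in\Theta_0,\ x\in\mathbb R^d.$$

**Lemma 4.5.** *Let $\vartheta\in\Theta_0$ and $0<\varepsilon\le1$. Suppose that $\vartheta'=(\mu',\sigma')$ has both Lipschitz constants at most $(40\Delta)^{-1/2}$, and that*
$$\|\sigma'(x)^{-1}\|_{\rm op}\le2\sqrt\Lambda\ \text{ for all }x,\qquad\int|\vartheta-\vartheta'|^2d\pi\le\varepsilon^2.$$
*Let $x\mapsto x'$ be a Borel map with $|x'-x|^2\le\Delta\varepsilon^2$.*

*Then one can couple with the stationary $X$ a process $dX'_t=b_t\,dt+\sigma'(X'_t)\,dB_t$, started at $(X_0)'$, whose law $\tilde{\mathbb P}_x$ given $X_0=x$ satisfies*
$$\int\mathrm{KL}(\tilde{\mathbb P}_x\|\mathbb P_{\vartheta',x'})\,\pi(dx)\le Cm\varepsilon^2\log m,\tag{4.4}$$
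$$E\int_0^{m\Delta}|b_t|^2dt\le C(m\Delta+m\varepsilon^2\log m).\tag{4.5}$$
*Moreover, the laws of the $m$ local averages under $\tilde{\mathbb P}_x$, convolved with $\phi$, form a substitute for $\vartheta$.*

**Lemma 4.6.** *There are laws $Q_{k,l}$ with densities on $\mathbb R^{dm}$, for integers $k,l\ge1$, which depend only on $d,m,\Delta,k,l$ and have the following property. Let $s>0$ and*
$$h_*=\min\{m^{-1/(2s+d)},\Delta^{1/(2s+2)}\}.$$
*Suppose that $h_*\ge\sqrt\Delta$ and $m\ge m_0(d,s,\Lambda)$. If $k=\lceil s\rceil$ and $h_*\le2^{-l}<2h_*$, then every $\vartheta\in\Theta_s$ has a substitute with*
$$\int\mathrm{KL}(\tilde P_x\|Q_{k,l})\,\pi(dx)\le Cmh_*^{2s}(\log m)^{d+4}.\tag{4.6}$$

### 4.2. Proofs

**The proof of Lemma 4.2.** First let $L=1$, $|\theta|\le1$ and $\|f\|\le1$. For $0<t\le1$ put $g=T_\theta^{1-t}f$. Then
$$|T^1_\theta f(x)-e^{\mathrm it\theta\cdot x}T_0^tg(x)|\le E_x\int_0^t|X_u-x|\,du\le Ct^{3/2}.$$
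Taking $t=|x-y|$ and applying Lemma 4.1(i) gives
$$|T^1_\theta f(x)-T^1_\theta f(y)|\le C(t^{3/2}+t^{\alpha_0/2}).$$
This is at most $1/4$ when $t\le\eta$, for a suitable $\eta\le1/4$.

Now let $|\theta|=1$ and $u=T_\theta^1f$. Then $T_\theta^2f(x)=E_x\Xi$, where $\Xi=e^{\mathrm i\theta\cdot\int_0^1X}u(X_1)$. Consider the two disjoint tubes of radius $\eta$ around the paths $x+6\pi jt(1-t)\theta$, $j=0,1$. Each has probability at least $p_0\le1/2$. On tube $j$,
$$|\Xi-(-1)^je^{\mathrm i\theta\cdot x}u(x)|\le\eta+1/4\le1/2.$$
Take from each tube a submeasure of mass exactly $p_0$. Their main terms cancel, so $|E_x\Xi|\le p_0+(1-2p_0)$. Thus $\|T^2_\theta\|\le1-p_0$.

For general $L$ and $\tau\le1/L$, the process $\tau^{-1/2}X_{\tau t}$ satisfies Assumption 1 and has drift at most $2\Lambda$. This scaling turns $T_\theta^{\tau t}$ into $T^t_{\tau^{3/2}\theta}$. The choice $\tau=1/L$ gives (i). The choice $\tau=|\theta|^{-2/3}$ gives $\|T_\theta^t\|\le(1-p_0)^{\lfloor t|\theta|^{2/3}/2\rfloor}$, and hence (ii). ∎

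**The proof of Lemma 4.3.** For $|\theta|\ge1$, set the drift to zero outside $\mathbb B(0,|\theta|^{1/3})$ and apply Lemma 4.2(ii) with $L=|\theta|^{2/3}$. Bounding the exit probability by (2.1), we obtain for the original process
$$\|T_\theta^\Delta(x,\cdot)\|\le CV(x)\exp(-c\Delta|\theta|^{2/3}).$$
This also holds trivially for $|\theta|\le1$. By Fourier inversion, the law of $(Z_1,X_\Delta)$ is $dz\,K_z(x,dy)$, where $K_z=(2\pi)^{-d}\int e^{-\mathrm i\theta\cdot z}T^\Delta_{\theta/\Delta}\,d\theta$. Consequently
$$\|K_z(x,\cdot)\|\le CV(x)\Delta^{-d/2},\qquad\|(K_z-K_{z+v})(x,\cdot)\|\le CV(x)\Delta^{-(d+1)/2}|v|.\tag{4.7}$$

Integrate the second bound over $|z|\le m^3$ and use Chebyshev's inequality outside this ball. A shift of $Z_1$ by $v$ then changes the law of $(Z_1,X_\Delta)$ by at most $CV(x)(m^{4d}|v|+m^{-6})$. Adding $N(0,\varsigma^2\mathrm{Id})$ noise therefore changes it by at most $CV(x)m^{-5}$. Telescoping over $m$ steps and using (2.1) proves the first part of (4.2).

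By (4.7), the conditional density of $Z_i$ given $(X_0,Z_1^{i-1})$ is at most
$$C\Delta^{-d/2}E[V(X_{(i-1)\Delta})\mid X_0,Z_1^{i-1}].$$
Also $\log^2v\le v$ for $v\ge1$, and $E|Z_i|^4\le C$. Minkowski's inequality gives
$$\int E_x\log_+^2\frac{dP_{\vartheta,x}}{d\gamma^{\otimes m}}(Z_1^m)\,\pi(dx)\le C(m\log m)^2,\tag{4.8}$$
which proves the second part of (4.2).

For (4.3), assume that its right side is finite, and let $p_x,\tilde p_x,q$ be the densities. The set $\{p_x\le2\tilde p_x\}$ contributes to $\mathrm{KL}(P_{\vartheta,x}\|Q)$ at most
$$\log2+2\int\tilde p_x\log_+(\tilde p_x/q)\le2\,\mathrm{KL}(\tilde P_x\|Q)+3.$$
Its complement has $P_{\vartheta,x}$-probability at most $2\|P_{\vartheta,x}-\tilde P_x\|$. By Cauchy–Schwarz, (4.1) and (4.8), its contribution has $\pi$-integral at most $Cm^{-2}\cdot m\log m\le C$. ∎

**The proof of Lemma 4.4.** The bound is trivial when $V(x)>m^4$, so assume $V(x)\le m^4$. Put $L=\lceil\kappa\log m\rceil$. The constant $\kappa$ is chosen last, and the constants in the error bounds do not depend on it.

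*Step 1: localization.* By (2.1), $X$ leaves $\mathbb B(0,\sqrt L)$ before time $m\Delta$ with probability at most $Cm^4e^{-\beta L}$. Set the drift to zero outside this ball and pass to the process $\Delta^{-1/2}X_{\Delta t}$. The sampling interval becomes $1$, the drift is at most $2\Lambda\sqrt L$, and the ball has radius $\sqrt{L/\Delta}$. Let $G(x;dz,dy)$ be the law of $(Z_1,X_1)$ for this process.

Partition $\mathbb R^d$ into a grid of boxes $A$ of side $\rho=K\sqrt L$, where $K=K(d,\Lambda)\ge1$ is large. Let $A^*$ be the concentric box of side $3\rho$. At most $C\Delta^{-d/2}$ boxes meet the ball; call their union $U$. By the exponential martingale inequality, a path started in $A$ stays in $A^*$ up to time $1$ with probability at least $1-Ce^{-L}$.

*Step 2: finitely many frequencies.* For $x\in A$, reduce $Z_1$ modulo $3\rho\mathbb Z^d$ into $A^*$. This changes $G(x;\cdot)$ by at most $Ce^{-L}$. The Fourier coefficients of the reduced law are $T^1_\theta(x,dy)$, for $\theta\in\frac{2\pi}{3\rho}\mathbb Z^d$.

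Let $\Gamma$ consist of these frequencies with $|\theta|\le L^{3/2}$, so that $|\Gamma|\le CL^{2d}$. By Lemma 4.2(ii), for $x\in A$,
$$\Big\|G(x;dz,dy)-\sum_{\theta\in\Gamma}e_{A,\theta}(z)\,dz\;T_\theta^1(x,dy)\Big\|\le Ce^{-cL},\qquad e_{A,\theta}(z)=\frac{e^{-\mathrm i\theta\cdot z}1_{A^*}(z)}{(3\rho)^d}.\tag{4.9}$$

*Step 3: finite rank.* Divide every box into at most $CL^d$ cells $J$ of diameter at most $\eta L^{-1/2}$, and choose points $x_J\in J$. For $\theta\in\Gamma$ define
$$\Pi f=\sum_Jf(x_J)1_J,\qquad S=T_\theta^{1/L},\qquad H=(\mathrm{Id}-\Pi)S.$$
Lemma 4.2(i) gives $\|H\|\le1/4$. Repeated use of $S=\Pi S+H$ yields
$$T^1_\theta=S^L=\sum_{j=0}^{L-1}H^j\,\Pi\,S^{L-j}+H^L.\tag{4.10}$$

We claim that on $A$ only the cells inside $A^*$ matter. Let $w(y)=\exp(\sqrt L\operatorname{dist}(y,A))$. Since $E_y\exp(\sqrt L|X_{1/L}-y|)\le C$, the bound $|f|\le w$ implies $|Hf|\le C_1w$, with $C_1\ge1$ independent of $K$. If $\|f\|\le1$ and $f$ vanishes on $A^*$, then $|f|\le e^{-KL}w$. Taking $K\ge1+\log C_1$, we get $|H^jf|\le e^{-L}$ on $A$ for all $j\le L$, as claimed.

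Introduce indices $\alpha=(A,\theta,j,J)$ with $A\subset U$, $\theta\in\Gamma$, $0\le j<L$ and $J\subset A^*$. There are at most $CL^{3d+1}$ indices per box. Put
$$u_\alpha=1_AH^j1_J,\qquad\nu_\alpha(dy)=S^{L-j}(x_J,dy)1_{A^*}(y),\qquad e_\alpha=e_{A,\theta},$$
$$\tilde G(x;dz,dy)=\sum_\alpha u_\alpha(x)\,e_\alpha(z)\,dz\,\nu_\alpha(dy).$$
The norms $\|u_\alpha\|$, $\|\nu_\alpha\|$ and $\|e_\alpha\|_{L^1}$ are at most $1$. Insert (4.10) in (4.9), discard $H^L$ and the cells outside $A^*$, and then restrict $y$ to $A^*$. This gives
$$\|1_UG-\tilde G\|\le Ce^{-cL}.$$

Compose these kernels while retaining all the $z$ variables. For large $\kappa$ we have $\|\tilde G^i\|\le2$ for $i\le m$. By telescoping and Step 1, the rescaled $P_{\vartheta,x}$ lies within $Cm^4e^{-cL}$ of the complex measure with density
$$\sum_{\alpha_1,\dots,\alpha_m}u_{\alpha_1}(x)\Big[\prod_{i=1}^{m-1}\nu_{\alpha_i}(u_{\alpha_{i+1}})\Big]\nu_{\alpha_m}(1)\prod_{i=1}^me_{\alpha_i}(z_i).\tag{4.11}$$

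*Step 4: counting.* Expression (4.11) depends on $(\vartheta,x)$ only through the numbers $u_\alpha(x)$, $\nu_\alpha(u_{\alpha'})$ and $\nu_\alpha(1)$, all in the unit disc. Moreover, $\nu_\alpha(u_{\alpha'})=0$ unless $A'\subset A^*$. This leaves $D\le C\Delta^{-d/2}L^{6d+2}$ numbers.

Suppose that these numbers agree within $e^{-L}$ for two pairs $(\vartheta,x)$. Exchange the $m+1$ numerical factors in (4.11) one at a time. Each exchange produces at most $D$ terms. Each term is a number of modulus at most $e^{-L}$, multiplied by
$$(\tilde G^{i-1}u_\alpha)(x;z_1^{i-1})\,e_\alpha(z_i)\qquad\text{and}\qquad e_{\alpha'}(z_{i+1})\,\nu_{\alpha'}(\tilde G^{m-i-1}1)(z_{i+2}^m).$$
The first function is built from one pair and the second from the other. For $i=0$ or $i=m$, one of them is absent. They involve disjoint variables, and each has $L^1$ norm at most $2$. Hence the two densities differ in $L^1$ by at most $4(m+1)De^{-L}$.

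Partition the range of the $D$ numbers into at most $(Ce^{2L})^D$ classes of coordinatewise diameter at most $e^{-L}$. Let $\mathcal N$ contain one law $P_{\vartheta,x}$ from each class that occurs. For large $\kappa$ the total error is at most $m^{-4}$, and $\log|\mathcal N|\le CDL$. ∎

**The proof of Lemma 4.5.** We steer $X'$ so that its integral nearly meets that of $X$ at every sampling time. Put $\delta=\varsigma^2$ and
$$k(t)=(i\Delta+\delta\Delta-t)^{-1},\qquad(i-1)\Delta\le t<i\Delta.$$
On each such interval, $k'=k^2$, $k\ge1/(2\Delta)$ and $\int k\le C\log m$. Define
$$D=X'-X,\qquad U_t=k(t)\int_0^tD_u\,du,\qquad F=D+3U,\qquad v=k(6U-5F),$$
and let $X'$ have drift $b=\mu(X)+v$. Given $(X,B)$, this is a Lipschitz equation, so it has a unique square-integrable solution.

Write $N=\sigma'(X')-\sigma(X)$. Between sampling times,
$$dU=k(F-2U)\,dt,\qquad dF=-2kF\,dt+N\,dB.$$
Let $w=E(|F|^2+|U|^2)$. Then $E|D|^2\le10w$, and stationarity of $X$ gives
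$$E|N|^2\le2\varepsilon^2+\frac{2E|D|^2}{40\Delta}\le2\varepsilon^2+kw.$$
Itô's formula yields $w'\le-3kw+E|N|^2$, and hence
$$(kw)'\le k(2\varepsilon^2-kw).$$
Initially $kw\le\varepsilon^2$. At a sampling time, $k$ and $U$ are multiplied by $\delta/(1+\delta)$ while $D$ is continuous. So $w$ is multiplied by at most $11$, and $kw$ by at most $11\delta\le1$. Thus $kw\le2\varepsilon^2$ at all times.

It follows that $E|v|^2\le Ck\varepsilon^2$, which gives (4.5), and that $E|\mu(X)-\mu'(X')|^2\le4\varepsilon^2$. By Girsanov's theorem, with the usual stopping and lower semicontinuity of KL, the left side of (4.4) is at most
$$\frac12E\int_0^{m\Delta}\big|\sigma'(X'_t)^{-1}(b_t-\mu'(X'_t))\big|^2dt\le Cm\varepsilon^2\log m.$$

Finally, $E|\int_0^{i\Delta}D|^2\le2\varepsilon^2(\delta\Delta)^3$. The local averages of $X'$ therefore satisfy $E|Z_i'-Z_i|^2\le8\delta^3$. After convolution with $\phi$, the conditional laws of the two samples differ by at most $\sqrt{8m\delta^3}/\varsigma$ in $\pi$-mean. Together with (4.2), this proves (4.1). ∎

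**The proof of Lemma 4.6.** *Step 1: the mixture.* Put $h=2^{-l}$ and $R=\log m$. Let $\bar x$ be the projection of $x$ onto the closed ball $\mathbb B(0,R)$. Let $\chi_j(x)=\prod_i(1-|x_i/h-j_i|)_+$, and keep those $j\in\mathbb Z^d$ for which $\operatorname{supp}\chi_j$ meets this ball.

At each such site choose a polynomial $\omega_j$ of degree less than $k$, with values in $\mathbb R^d\times\mathbb R^{d\times d}$ and coefficients in $m^{-1}\mathbb Z\cap[-m,m]$. The pair
$$\vartheta^\omega(x)=\sum_j\chi_j(\bar x)\,\omega_j(\bar x/h-j)$$
is Lipschitz. Let $\mathbb Q_y$ be the uniform average over $\omega$ of $\mathbb P_{\vartheta^\omega,y}$. Mix these over $y\in(m\sqrt d)^{-1}\mathbb Z^d$ with weights proportional to $e^{-|y|^2}$. Let $Q_{k,l}$ be the resulting law of the local averages, convolved with $\phi$.

*Step 2: approximation.* Given $\vartheta\in\Theta_s$, obtain $\omega_j^*$ by rounding the coefficients of the Taylor polynomial of $u\mapsto\vartheta(hj+hu)$. Put $\vartheta'=\vartheta^{\omega^*}$. Since $h^{2s}\ge1/m$, each of these polynomials approximates $\vartheta$ within $CRh^s$ on the corresponding support. Hence $|\vartheta'-\vartheta|\le CRh^s$ on the ball.

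Because $\sum_j\nabla\chi_j=0$, the Lipschitz constant of $\vartheta'$ is at most
$$CR(1+h^{s-1})\le CRh^{\min(s,1)}\Delta^{-1/2}.$$
Here $Rh^{\min(s,1)}\to0$ as $m\to\infty$. By (2.1), the exterior of the ball contributes at most $C/m$ to $\int|\vartheta-\vartheta'|^2d\pi$. So for large $m$, Lemma 4.5 applies with $\varepsilon=CRh^s$ and with $x'$ the nearest point of the starting lattice. Take the substitute that it provides.

*Step 3: only visited sites count.* For a path, let $\mathcal V$ be the set of sites $j$ such that its projection meets $\operatorname{supp}\chi_j$. If $\omega=\omega^*$ on a set $\mathcal V_0$, then by pathwise uniqueness $\mathbb P_{\vartheta^\omega,y}$ and $\mathbb P_{\vartheta',y}$ agree on the event $\{\mathcal V=\mathcal V_0\}$. There are at most $m^C$ choices per site, so $d\mathbb P_{\vartheta',y}/d\mathbb Q_y\le m^{C|\mathcal V|}$.

The weight of $x'$ is at least $m^{-C}e^{-2|x|^2}$. By data processing and (4.4),
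$$\int\mathrm{KL}(\tilde P_x\|Q_{k,l})\,\pi(dx)\le C\log m\,\big(1+m\varepsilon^2+E|\mathcal V(X')|\big).\tag{4.12}$$

Clearly $|\mathcal V|\le C(R/h)^d$. Also $|\mathcal V(X')|\le C(1+\nu)$, where $\nu$ counts the successive displacements of $X'$ by distance $h$. During each displacement, either the drift part or the martingale part moves by at least $h/2$. Since $\sigma'$ is bounded, optional stopping and (4.5) give
$$E\nu\le\frac2hE\int_0^{m\Delta}|b_t|\,dt+\frac{Cm\Delta}{h^2}\le C\Big(\frac{m\Delta}{h^2}+m\varepsilon^2\log m\Big).$$
By the definition of $h_*$, we have $\min(h^{-d},m\Delta h^{-2})\le mh_*^{2s}$ and $mh_*^{2s}\ge1$. Substitution in (4.12) proves (4.6). ∎

**The proof of Theorem 3.1.** Put $m=n+1$. For each integer $\lambda\ge4$, let $Q_\lambda$ be the uniform mixture of the set $\mathcal N$ of Lemma 4.4, constructed with $\Lambda=\lambda$. Define
$$Q=\frac12\gamma^{\otimes m}+\frac14\sum_{\lambda\ge4}2^{3-\lambda}Q_\lambda+\frac14\sum_{k,l\ge1}2^{-k-l}Q_{k,l}.$$
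Let $q_{j+1}(\cdot\mid z_1^j)$ be its successive conditional densities, and set
$$\hat p_n(y)=\frac1m\sum_{j=0}^nq_{j+1}(y\mid Z_{n-j+1},\dots,Z_n).$$

Convexity, stationarity and the chain rule give
$$mR_\vartheta(\hat p_n)\le\sum_{j=0}^nE\,\mathrm{KL}\big(p_\vartheta(\cdot\mid\mathcal F_j)\,\|\,q_{j+1}(\cdot\mid Z_1^j)\big)=E\,\mathrm{KL}\big(\mathrm{Law}(Z_1^m\mid\mathcal F_0)\,\|\,Q\big).$$
By the Markov property of $X$ and convexity, this is at most
$$\mathcal K:=\int\mathrm{KL}(P_{\vartheta,x}\|Q)\,\pi(dx).$$

Take $\lambda=\lceil\Lambda\rceil$, and use as substitute a nearest member of $\mathcal N$. Then (4.3) gives
$$\mathcal K\le C\Delta^{-d/2}(\log m)^{6d+3}.\tag{4.13}$$
Since $m\,r(m,\Delta)=\min(\Delta^{-d/2},mh_*^{2s})$, it remains to show that $\mathcal K\le Cmh_*^{2s}(\log m)^{6d+3}$. There are three cases.

- If $s=0$ or $m<m_0$, this follows from (4.2), because $Q\ge\frac12\gamma^{\otimes m}$.
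- If $h_*<\sqrt\Delta$, then $h_*=m^{-1/(2s+d)}$ and $\Delta^{-d/2}\le h_*^{-d}=mh_*^{2s}$, so (4.13) suffices.
- Otherwise it follows from Lemma 4.6 and (4.3), because $l\le C\log m$. ∎

**The proof of Theorem 3.2.** By convexity, replacing $\mathcal F_n$ by $Z_1^n$ in the target can only reduce the risk.

*Step 1: the bound $c/n$.* Take $\mu(x)=-x$ and $\sigma=u\,\mathrm{Id}$, with $u\in\{1,1+c_1/\sqrt n\}$. The two samples form a Gaussian scale family. For small $c_1$ their divergence is at most $1/2$, so their densities overlap in mass at least $1/2$.

Given $Z_1^n$, the two laws of $Z_{n+1}$ are Gaussian, with the same mean and covariances proportional to $u^2$. Their squared Hellinger distance is at least $c/n$. Since KL dominates squared Hellinger distance, the triangle inequality gives $\mathcal R(n,\Delta)\ge c/n$.

*Step 2: reductions.* The risk $\mathcal R(n,\Delta)$ is nonincreasing in $n$, since early observations can be ignored. Let $n_*=\Delta^{-(2s+d)/(2s+2)}$. If $n<n_*$, then
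$$r(\lceil n_*\rceil,\Delta)\ge c\Delta^{s/(s+1)}\ge c\,r(n,\Delta),\qquad\log\lceil n_*\rceil\le C\log n.$$
So we may assume $n\ge n_*$. Write $\ell=\log n$. By Step 1, we may also assume that $n$ is large and $\Delta\le\ell^{-3}$. All asymptotic statements below are uniform in such $\Delta$.

Under any finite prior with index $\omega$, the Bayes risk gives $\mathcal R(j,\Delta)\ge I(\omega;Z_{j+1}\mid Z_1^j)$, where $I$ is mutual information. Summing over $n\le j<m$ yields
$$(m-n)\,\mathcal R(n,\Delta)\ge I(\omega;Z_1^m)-I(\omega;Z_1^n).\tag{4.14}$$

*Step 3: the prior.* Put
$$h=\max\{n^{-1/(2s+d)},\ell\sqrt\Delta\},\qquad\epsilon=\ell^{-1}(nh^d)^{-1/2}\le h^s/\ell.$$
Then $h\to0$. The inequalities $n\ge n_*$ and $n\Delta\ge1$ give
$$n\Delta\,h^{(d-2)_+}\ge1.\tag{4.15}$$

Choose $N\ge ch^{-d}$ disjoint balls $\mathbb B(x_j,3h)$ in the unit ball. Fix a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $\mathbb B(0,2)$ and supported in $\mathbb B(0,3)$. For $\omega$ uniform on $\{0,1\}^N$, put $g=1+\epsilon\sum_j\omega_j\psi((\cdot-x_j)/h)$ and
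$$\mu(x)=-x/g(x),\qquad\sigma(x)=\sqrt{2/g(x)}\ \mathrm{Id}.\tag{4.16}$$
These coefficients lie in $\Theta_s$ for large $n$. The process $X$ is the Ornstein–Uhlenbeck process $d\xi=-\xi\,dt+\sqrt2\,dB$, slowed down by the factor $g\in[1,2]$. Its invariant law is $\pi_\omega=g\gamma/\gamma(g)\ge\gamma/2$.

*Step 4: $n$ observations reveal little.* Let $\omega$ and $\omega'$ differ in one coordinate. Then $\|\pi_\omega-\pi_{\omega'}\|=o(1)$, and the squared $L^2(\pi_\omega)$ distance between the coefficients is at most $C\epsilon^2h^d=C/(n\ell^2)$. Their Lipschitz constants are at most $C(1+\epsilon/h)=o(\Delta^{-1/2})$.

Apply Lemma 4.5 with $m=n$ and $x'=x$. The right side of (4.4) is at most $C/\ell$. By Pinsker's inequality, (4.1), and (4.2) applied to $\omega'$, the two laws of $Z_1^n$ are at total variation distance $o(1)$. Writing $\mathsf H$ for Shannon entropy, we get
$$\mathsf H(\omega\mid Z_1^n)\ge\sum_j\mathsf H\big(\omega_j\mid Z_1^n,(\omega_i)_{i\ne j}\big)\ge N(\log2-o(1)).$$
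Hence $I(\omega;Z_1^n)=o(N)$.

*Step 5: a slightly longer path makes many visits.* Put
$$t_*=n\Delta\lceil\ell^4\rceil,\qquad m=2n\lceil\ell^4\rceil+2,\qquad M=\lceil\ell/\epsilon^2\rceil.$$
Fix $j$, and let $O$ be the time that the stationary $\xi$ spends in $\mathbb B(x_j,h/2)$ during $[0,t_*]$. Then $EO\asymp t_*h^d$, which exceeds $4M\Delta$ for large $n$.

The transition density of $\xi$ is at most $C(t\wedge1)^{-d/2}$. By the Markov property and (4.15),
$$\frac{EO^2}{EO}\le C\int_0^{t_*}\min\{1,h^d(t\wedge1)^{-d/2}\}\,dt\le Ch^d\big(t_*+\ell h^{-(d-2)_+}\big)\le C\,EO.$$
The Paley–Zygmund inequality gives $P(O\ge2M\Delta)\ge c$. Since $1\le g\le2$ and $\pi_\omega\ge\gamma/2$, the process $X$ spends time at least $2M\Delta$ in that ball during $[0,2t_*]$ with probability at least $c$.

Let $\Omega$ be the event that $X$ oscillates by at most $h/2$ on every subinterval of $[0,m\Delta]$ of length $3\Delta$. As $h\ge\ell\sqrt\Delta$, (2.1) and the exponential martingale inequality give $P(\Omega)=1-o(1)$.

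Let $\iota_1$ be the first $i\ge1$ with $Z_i\in\mathbb B(x_j,h)$, and let $\iota_{k+1}$ be the first such $i\ge\iota_k+2$. These stopping times are finite by ergodicity. On $\Omega$, each sampling interval in which $X$ visits $\mathbb B(x_j,h/2)$ has its average in $\mathbb B(x_j,h)$. Hence the event $E_j=\{\iota_M\le m-2\}$ has probability at least $c$ for every $\omega$.

*Step 6: these visits reveal $\omega_j$.* Averaging the variation of constants formula gives
$$Z_2-e^{-\Delta}Z_1=\int_0^{2\Delta}w(t)\,(dX_t+X_t\,dt),\qquad w(t)=\frac1\Delta\int_{(t-\Delta)_+}^{t\wedge\Delta}e^{-(u+\Delta-t)}du.$$
Here $0\le w\le1$ and $\int w^2\asymp\Delta$. Put
$$W_k=\frac{Z_{\iota_k+2}-e^{-\Delta}Z_{\iota_k+1}}{(2\int w^2)^{1/2}},\qquad\zeta_k=\frac{\int_0^{2\Delta}w(t)\,dB_{\iota_k\Delta+t}}{(\int w^2)^{1/2}}.$$
By the strong Markov property of $B$, the $\zeta_k$ are independent standard normal vectors.

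On $\Omega\cap E_j$, the process stays in $\mathbb B(x_j,2h)$ during $[\iota_k\Delta,(\iota_k+2)\Delta]$ for every $k\le M$. There $g=1+\epsilon\omega_j$, so
$$\big|W_k-(1+\epsilon\omega_j)^{-1/2}\zeta_k\big|\le C\epsilon\sqrt\Delta.$$
Since $M\epsilon^2\to\infty$ and $\Delta\to0$, on this event
$$\Big(\frac1{Md}\sum_{k\le M}|W_k|^2\Big)^{1/2}=1-\frac{\epsilon\omega_j}2+o_P(\epsilon).$$

Consider the event that $E_j$ occurs and this statistic is below $1-\epsilon/4$. It is determined by $Z_1^m$. Its probability is at least $c$ if $\omega_j=1$, and $o(1)$ if $\omega_j=0$. By Pinsker's inequality, $I(\omega_j;Z_1^m)\ge c$. The $\omega_j$ are independent, so $I(\omega;Z_1^m)\ge cN$. Finally, (4.14) and Step 4 give
$$\mathcal R(n,\Delta)\ge\frac{cN}m\ge\frac{c\,h^{-d}}{n\ell^4}\ge c\,r(n,\Delta)\,\ell^{-d-4}.\qquad∎$$

**The proof of Corollary 3.1.** Let $S_n$ be the sum in the statement. It is nondecreasing, and Theorem 3.1 gives $ES_n\le C\Delta^{-d/2}(\log n)^{6d+4}$. Put $n_k=\lceil\exp(2^k)\rceil$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $S_{n_k}\le k^22^{k(6d+4)}$ for all large $k$. Monotonicity then gives $S_n=O_{a.s.}\big((\log n)^{6d+4}(\log\log n)^2\big)$. ∎

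**The proof of Theorem 3.3.** Fix $n$ and $\Delta$, and divide $[0,1]^d$ into $N$ equal cubes. Choose smooth functions $\psi_j$, supported in these cubes, with
$$|\psi_j|\le1,\qquad\gamma(\psi_j)=0,\qquad c_0/N\le\gamma(\psi_j^2)\le1/N,$$
where $c_0=c_0(d)>0$. For instance, take small multiples of rescaled mean-zero bumps divided by the Gaussian density. For independent uniform signs $\omega_j$, put $f_\omega=\sum_j\omega_j\psi_j$ and use (4.16) with $g=1+f_\omega/2$. This diffusion belongs to $\Theta_0$ and is reversible with respect to $\pi_\omega=g\gamma$.

Its Dirichlet form is $\int|\nabla u|^2d\gamma$. By the min-max principle, its eigenvalues are at least $2/3$ of those of $\xi$. Its transition density $k_\omega$ relative to $\pi_\omega$ therefore satisfies
$$\iint k_\omega^2\,d\pi_\omega\,d\pi_\omega\le C_\Delta,\tag{4.17}$$
uniformly in $N$ and $\omega$.

Let $\mathcal D$ consist of the data together with $X_{n\Delta}$. Then $I(\omega;\mathcal D)\le C_{n,\Delta}$, because the law of $\mathcal D$ has bounded divergence from a standard Gaussian law. For direct data this follows from (4.17) and Jensen's inequality. For integrated data it follows from time reversal and (4.2).

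Put $\bar\omega_j=E[\omega_j\mid\mathcal D]$ and $\bar f=\sum_j\bar\omega_j\psi_j$. Pinsker's inequality and independence give $\sum_jE\bar\omega_j^2\le2C_{n,\Delta}$. Hence $E\gamma(\bar f^2)\to0$ as $N\to\infty$. With $X^+=X_{(n+1)\Delta}$, Cauchy–Schwarz and (4.17) then give $E|\bar f(X^+)|\to0$.

The average risk over $\omega$ is at least $I(\omega;X^+\mid\mathcal D)$. This is the divergence between the true law of $(\omega,\mathcal D,X^+)$ and the law that makes $\omega$ and $X^+$ conditionally independent given $\mathcal D$. The variable $f_\omega(X^+)\in[-1,1]$ has mean at least $c_0/2$ under the first law, and mean $E\bar f(X^+)\to0$ under the second. By Pinsker's inequality, the supremum of the risk is at least $c_0^2/8$. ∎

## 5. Conclusions

Under Assumptions 1–4, the minimax Kullback–Leibler risk for the predictive transition density of a second-order diffusion is $r(n,\Delta)$, up to logarithmic factors. At a fixed sampling interval, the whole class $\Theta_0$ can be forecast almost as well as an Ornstein–Uhlenbeck family. As $\Delta$ decreases, smoothness begins to matter at $\Delta=n^{-2/(2s+d)}$.

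Three questions remain. The powers of $\log n$ in our two bounds do not match. The estimator is a very large mixture, and we give no efficient way to compute it. Unbounded or degenerate diffusion coefficients, including the example simulated in [8], fall outside our assumptions.
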